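# From Volume to Boundary: Class-Free Rates for Wasserstein-Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

No learner approaches the ordinary Bayes risk at a distribution-free rate. We determine what changes when error is measured in the worst case over a $q$-Wasserstein ball of radius $\delta$. For data in the $d$-dimensional unit cube and an arbitrary class of classifiers, robust empirical risk minimization has excess risk of order
$$(n\delta^d)^{-\min\{1/2,\;q/d,\;2/(d-1)\}},$$
up to logarithms in borderline cases. For every $d$ and every finite $q$, some class admits no faster proper learner. When $q\ge\min\{d/2,\,2d/(d-1)\}$, and hence whenever $q\ge5/2$, this is also the minimax rate for reaching the robust Bayes risk. For smaller $q$, minimizing over all classifiers is polynomially faster than uniform convergence predicts: $q/d$ improves to $q/(d-1+\theta)$, with $\theta<1$ and $\theta=O(1/\log d)$. No learner achieves an exponent above $q/(d-1)$.

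## 1 Introduction

Training error says little about test error unless the classifier or the data is restricted. Without such a restriction, every learning rule converges arbitrarily slowly on some distribution (Devroye, 1982). The usual remedies bound the capacity of the model or assume that the labels are smooth.

Distributionally robust optimization (DRO) changes the objective. For a law $P$ of labeled examples, the robust risk of a classifier $h$ is
$$R(h;P)=\sup\{P'(h(X)\ne Y):\ W_q(P,P')\le\delta\}.$$
Memorizing each training point inside a tiny region does little for this objective, because the adversary crosses tiny margins almost for free. The robust risk can therefore generalize with no capacity control at all.

Convergence of the empirical measure gives such a guarantee at the rate $n^{-1/d}$ for $d\ge3$. Faster guarantees in DRO generally assume a model class of bounded complexity. This leaves a basic question: *at what rate does Wasserstein robustness alone make classification learnable?* To our knowledge, the minimax rate has not been determined.

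Our starting point is the idea that Ehyaei, Farnadi and Samadi (2025) use to audit group fairness. The worst case of an indicator over a Wasserstein ball is a fractional knapsack, with costs given by distances to the decision boundary. They apply this to smooth parametric classifiers. We apply it to all classifiers at once, using the fact that distance functions are regular even when the boundary is not. Our contributions are the following.

- **Exact class-free rate.** We determine the optimal exponent of uniform convergence and of proper learning for every $d$ and every $q<\infty$, including the dependence on $\delta$ (Thm. 1).
- **Robust Bayes risk.** We prove a lower bound for unrestricted learners (Thm. 2). It is attained whenever $q\ge\min\{d/2,2d/(d-1)\}$ (Cor. 1).
- **Geometry of minimizers.** The small-margin points of an empirical minimizer concentrate on a thin set, for every sample (Props. 2 and 3).
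- **Beyond uniform convergence.** For the remaining $q$, this geometry gives a polynomially faster rate (Thm. 3). In this range a gap to the lower bound remains, of size $O(1/\log d)$ in the effective dimension.

### 1.1 Related Work

Class-free guarantees for DRO follow from Wasserstein concentration (Fournier and Guillin, 2015; Mohajerin Esfahani and Kuhn, 2018). Kim and Kwon (2026) use statistical optimal transport for adversarial training, with bounds governed by the Wasserstein dimension of the data. Faster rates are known under complexity assumptions on the model (Lee and Raginsky, 2018; Gao, 2023; Le and Malick, 2025).

The closest technique is the semiconcavity argument for empirical transport costs. It gives the sharp rate $n^{-\min(q,2)/d}$ for that problem in high dimension (Chizat et al., 2020; Manole and Niles-Weed, 2024). We borrow this argument and apply it on the faces of a cube, one dimension lower. Whenever $n^{-\min(q,2)/d}$ is slower than $n^{-1/2}$, we reach the robust Bayes risk polynomially faster than that rate.

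For $q=\infty$, Bhagoji et al. (2019) and Pydi and Jog (2021) characterize the optimal risk, and Bungert et al. (2023) study the regularity of minimizers. Learning guarantees in that setting assume finite VC dimension (Hanneke and Shaeiri, 2026), Gaussian features (Lange et al., 2026), or smoothness and margin conditions (Zhang et al., 2026).

Section 4 adapts two classical ideas. Strongly porous sets have dimension at most slightly above $d-1$ (Mattila, 1988; Salli, 1991; Beliaev and Smirnov, 2002). Local first-moment bounds yield exponential tails (John and Nirenberg, 1961).

## 2 Background and Foundations

**Data Model.** Let $P$ be any law on $[0,1)^d\times\{\pm1\}$, and let $P_n$ be the empirical law of $n\ge2$ independent examples $(x_i,y_i)$. A classifier is a Borel map $h:\mathbb R^d\to\{\pm1\}$. Transport moves features in $\mathbb R^d$ at Euclidean cost and cannot change labels. The robust Bayes risk is $R^*(P)=\inf_hR(h;P)$.

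Throughout, $1\le q<\infty$ and $0<\delta\le1/100$. We write
$$\nu=n\delta^d,\qquad p=\max\Big\{2,\frac{d-1}2\Big\},\qquad q_d=\frac dp,$$
and assume $\nu\ge1$ unless stated otherwise. Note that $q_d\le5/2$. Constants $c,C$ may depend on $d$ and $q$.

**Minimax Quantities.** We study uniform auditing, proper learning of the hardest class, and unrestricted learning:
$$\mathfrak A_n=\sup_P\mathbb E\sup_h|R(h;P_n)-R(h;P)|,$$
$$\mathfrak P_n=\sup_{\mathcal H}\ \inf_{\hat h\in\mathcal H}\ \sup_P\Big[\mathbb ER(\hat h;P)-\inf_{h\in\mathcal H}R(h;P)\Big],$$
$$\mathfrak E_n=\inf_{\hat h}\sup_P\big[\mathbb ER(\hat h;P)-R^*(P)\big].$$
The infima over $\hat h$ range over possibly randomized learning rules. Taking $\mathcal H$ to be all classifiers gives $\mathfrak E_n\le\mathfrak P_n$. Empirical risk minimization (ERM) gives $\mathfrak P_n\le2\mathfrak A_n$.

**The Knapsack Formula.** The margin of $h$ at $(x,y)$ is $m_h(x,y)=\operatorname{dist}(x,\{h\ne y\})$. For $b>0$, define
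$$g_b(m)=\min\{1,m/b\}^q,\qquad \Omega(h,b;P)=(\delta/b)^q+1-\mathbb E_P\,g_b(m_h).$$

**Proposition 1 (Knapsack Formula).** *For every $h$ and $P$, $R(h;P)=\inf_{b>0}\Omega(h,b;P)$.*

This is the misclassification counterpart of the formula of Ehyaei et al. (2025). Earlier versions appear in Blanchet and Murthy (2019) and Ho-Nguyen and Wright (2023). The parameter $b$ is the margin at which the adversary's budget runs out.

## 3 Class-Free Rates

Away from the decision boundary, the margin on a cube is determined by its values on the faces of the cube. For a cube $Q$ of side $L$, let
$$\mathcal G_Q=\{x\mapsto g_b(\operatorname{dist}(x,A))\text{ on }Q:\ b>0,\ A\subset\mathbb R^d,\ \operatorname{dist}(Q,A)\ge L\}.$$

**Lemma 1 (Local Entropy).** *For $0<\varepsilon\le1$, the sup-norm metric entropy of $\mathcal G_Q$ at scale $\varepsilon$ is at most $C(\varepsilon^{-(d-1)/2}+\log(2/\varepsilon))$.*

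Summing this estimate over a Whitney decomposition gives the upper bound in our first theorem.

**Theorem 1 (Exact Class-Free Rate).** *Let $D_0=\max\{p,d/q\}$. Then*
$$c\,\nu^{-1/D_0}\le\mathfrak P_n\le2\mathfrak A_n\le C\,\nu^{-1/D_0}\log^2(2\nu).$$
*The logarithmic factor can be omitted unless $d=5$ or $q=q_d$.*

The three exponents have different causes. Label noise gives $1/2$. Bumps in the boundary, with height quadratic in their width, give $2/(d-1)$. Fine checkerboards give $q/d$. The first two obstruct every learner. The third does so when the checkerboard is confined to a thin slab.

**Theorem 2 (Lower Bound for All Learners).** *Let $D_1=\max\{p,(d-1)/q\}$. Then $\mathfrak E_n\ge c\,\nu^{-1/D_1}$.*

**Corollary 1 (Minimax Rate).** *If $q\ge q_d$, then*
$$\mathfrak E_n\asymp(n\delta^d)^{-\min\{1/2,\;2/(d-1)\}},$$
*up to the logarithmic factor of Theorem 1. For every finite $q$ and every sequence of radii $\delta_n\le1/100$, $\mathfrak E_n\to0$ if and only if $n\delta_n^d\to\infty$.*

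**Remark 1 (Finite $q$ Is Necessary).** If $q=\infty$ and $d\ge2$, then $\mathfrak E_n\ge1/4$ for all $n$. We prove this after Theorem 2.

## 4 Geometry of Empirical Minimizers

A *packing at level $b$* is a vector $r\in[0,b]^n$ such that the open balls $B(x_i,r_i)$ and $B(x_k,r_k)$ are disjoint whenever $y_i\ne y_k$. A ball of radius zero is empty. We call $i$ *active* if $r_i>0$.

Every classifier gives a packing through $r_i=\min\{m_h(x_i,y_i),b\}$. Conversely, coloring the balls of a packing by their labels gives margins of at least $r_i$. Robust ERM over all classifiers is thus a finite-dimensional problem with a compact feasible set.

> **Algorithm 1 (Robust ERM by Ball Packing).**
> 1. Minimize $(\delta/b)^q+1-\frac1n\sum_i(r_i/b)^q$ over $b\in[\delta,n\delta]$ and packings $r$ at level $b$.
> 2. Return any $\hat h$ that equals $y_i$ on $B(x_i,r_i)$ for every $i$.

Let $(\hat b,r)$ be the minimizer, with all choices made measurably. By optimality, $r_i=\min\{m_{\hat h}(x_i,y_i),\hat b\}$.

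A small ball with free space around it could grow, so something must be blocking it. To quantify this, fix $\lambda\in(0,1/4]$ and set
$$\ell=\min\{\hat b,1\},\quad t_j=\ell\lambda^j,\quad K=2000,\quad T_j=Kd\,t_{j-1},\quad T_j'=K\sqrt d\,t_{j-1}.$$
For a label $y$, define
$$u^y_T(x)=\min\{|x-x_k|-r_k:\ y_k=y,\ r_k\ge T\},\qquad\min\emptyset=\infty.$$

**Definition 1 (Pinned and Loose Points).** At scale $j\ge1$, a point $x$ is

- *pinned from one side* if $\min_yu^y_{T_j}(x)\le3t_j$;
- *pinned from two sides* if $\max_yu^y_{T'_j}(x)\le3t_j$;
- *loose* if neither holds.

For active $i$, let $\zeta_i$ count the scales $j\ge1$ with $t_j\ge r_i$ at which $x_i$ is loose. Let $H$ be the least integer with $2Kd\lambda^H\le1$, and put
$$\eta=\big[12q(H+2)(Kd^{3/4}/\lambda)^{q-1}\big]^{-1}.\tag{1}$$

**Proposition 2 (Loose Scales Are Rare).** *For every sample,*
$$\sum_{i\text{ active}}e^{\eta\zeta_i/4}\le C(d,q,\lambda)\,n.$$

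**Proposition 3 (Pinned Sets Are Thin).** *Let $E$ be a set of active sample points with $r_i\le t_j$. Suppose that at scale $j$ they are all pinned from one side, or all pinned from two sides. With $B_t=B(0,t)$,*
$$\operatorname{vol}(E+B_{t_j})\le28\lambda\,\operatorname{vol}(E+B_{t_{j-1}}).$$

The constant $28$ does not depend on $d$. Two-sided pinning produces the exponent $3/4$ in (1), which is needed to cover $q=2$.

## 5 Beyond Uniform Convergence

At each scale, the set of small-margin points loses either volume or mass. Both losses reduce overfitting.

**Theorem 3 (Faster Rate for Small $q$).** *Let $1\le q<q_d$. There is $\theta=\theta(d,q)\in(0,1)$ such that Algorithm 1 satisfies*
$$\sup_P\big[\mathbb ER(\hat h;P)-R^*(P)\big]\le C\,\nu^{-1/D}\log^2n,\qquad D=\max\Big\{p,\frac{d-1+\theta}q\Big\}.$$
*For an absolute constant $C_0$, one can take $\theta\le C_0/\log d$, and $\theta\le C_0/d$ when $q=1$.*

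Here $D<D_0$. At a fixed radius, competing with all classifiers is therefore polynomially easier than properly learning the hardest class. Theorem 2 is the same rate with $\theta=0$.

## 6 Discussion

Wasserstein robustness makes every class of classifiers learnable on a bounded domain, with effective sample size $n\delta^d$. Theorem 1 settles the exponent for proper learning and uniform auditing. Corollary 1 settles it for the robust Bayes risk when $q\ge q_d$.

For $q<q_d$, which includes $q=1$ with $d\ge3$ and $q=2$ with $d\ge5$, we do not in general determine the exact exponent of $\mathfrak E_n$. The constant $C_0$ is large, so the bounds involving it are informative only asymptotically in $d$. Whether $\theta=0$ is attainable remains open. Our results are statistical: the packing program is nonconvex, and we do not claim an efficient solver.

## A Theoretical Supplement

Besides symmetrization and the Bernstein and McDiarmid inequalities, we use four standard results.

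**(T1) Bronshtein (1976).** The convex functions on $[0,1]^k$ that are bounded by $M$ and $M$-Lipschitz have sup-norm entropy at most $C(k,M)\varepsilon^{-k/2}$.

**(T2) Dudley's bound.** Suppose a class of $[0,1]$-valued functions has sup-norm entropy $\mathcal N(\varepsilon)$. For any $k$ points and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_f\Big|\sum_{i\le k}\sigma_if(x_i)\Big|\le C\inf_{0<\alpha\le1}\Big\{k\alpha+\sqrt k\int_\alpha^1\sqrt{1+\mathcal N(\varepsilon)}\,d\varepsilon\Big\}.$$

**(T3) Finite domains.** On a domain of $V$ points with $n\ge V$ examples, the minimax excess zero-one risk is at least $c\sqrt{V/n}$, for an absolute $c>0$ (Assouad's argument; see Devroye et al., 1996, Ch. 14).

**(T4) Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

## B Proof

### Proof of Proposition 1

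Write $m=m_h(X,Y)$. Under any label-preserving coupling,
$$\mathbf 1\{h(X')\ne Y\}\le1-g_b(m)+|X-X'|^q/b^q.$$
Hence $R\le\inf_b\Omega$.

Conversely, let $\xi=\xi(X,Y)\in[0,1]$ satisfy $\mathbb E\xi m^q\le\delta^q$, with $0\cdot\infty=0$. With probability $(1-\varepsilon)\xi$, move $X$ to a point of $\{h\ne Y\}$ within distance $m+\varepsilon'$, chosen from a countable dense subset. By Minkowski's inequality this is feasible for small $\varepsilon'$. Letting $\varepsilon\to0$ gives $R\ge\mathbb E\xi$.

If $\xi=\mathbf 1\{m<\infty\}$ meets the budget, then $\mathbb E\xi=\lim_{b\to\infty}\Omega$. Otherwise there are $b>0$ and $\xi$ with $\mathbf 1\{m<b\}\le\xi\le\mathbf 1\{m\le b\}$ and $\mathbb E\xi m^q=\delta^q$. Then
$$\mathbb E\xi=(\delta/b)^q+\mathbb E\,\xi\big(1-(m/b)^q\big)=\Omega(h,b;P).\qquad\square$$

### Proof of Lemma 1

Rescale so that $Q=[0,1]^d$. If $A$ is empty or $b\le1$, the function is constantly $1$. Otherwise let $u(x)=\operatorname{dist}(x,A)-\operatorname{dist}(0,A)$.

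Every segment from $x\in Q$ to $A$ crosses $\partial Q$, so
$$u(x)=\min_{z\in\partial Q}\{u(z)+|x-z|\}.$$
Thus two such functions that are $\varepsilon$-close on $\partial Q$ are $\varepsilon$-close on $Q$.

For $z\in A$, the Hessian of $x\mapsto|x-z|$ is at most the identity on $Q$. Hence $|x|^2/2-u(x)$ is a supremum of convex functions. It is also uniformly bounded and Lipschitz. Applying (T1) on the $2d$ faces bounds the entropy of the functions $u$ by $C\varepsilon^{-(d-1)/2}$, or by $C\log(2/\varepsilon)$ when $d=1$.

Finally, the member of $\mathcal G_Q$ equals $\min\{1,(\alpha+u/b)_+\}^q$ with $\alpha=\min\{\operatorname{dist}(0,A)/b,\,1+\sqrt d\}$. This is Lipschitz in $u$ and in the bounded parameters $\alpha$ and $1/b$. $\square$

### Proof of the Upper Bound in Theorem 1

Fix $h$ and $y$, and let $A=\{h\ne y\}$. The *Whitney cubes* are the maximal half-open dyadic cubes $Q\subset[0,1)^d$ whose side $L$ satisfies $\operatorname{dist}(Q,A)\ge L$. They partition the part of $[0,1)^d$ where $m_h(\cdot,y)>0$.

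Put $a=2+2\sqrt d$. If $L<1$, maximality gives $m_h\le aL$ on $Q$. On such a cube, $g_b(m_h)=(b'/b)^qg_{b'}(m_h)$ with $b'=\min\{b,aL\}$. Including the case $L=1$, we obtain
$$g_b(m_h(x,y))=\sum_Qw_Qf_Q(x)\mathbf 1_Q(x),\qquad f_Q\in\mathcal G_Q,\quad 0\le w_Q\le\min\Big\{1,\frac{aL}{\min\{b,1\}}\Big\}^q.\tag{2}$$

Let $n_Q$ count the examples in $Q$ with label $y$. By Lemma 1 and (T2), the expected Rademacher supremum of $\mathcal G_Q$ on $k$ points is at most $C\omega(k)$. Here $\omega(0)=0$, and for $k\ge1$,
$$\omega(k)=k^{1-1/p}\ \ (d\ne5),\qquad \omega(k)=\sqrt k\,(2+\log k)\ \ (d=5).$$

Since $\Omega>1$ for $b<\delta$, only $b\ge\delta$ matters in Proposition 1. Bound (2) by a sum over all dyadic cubes and symmetrize:
$$\mathbb E\sup_{h,\,b\ge\delta}|(P_n-P)g_b(m_h)|\le C\sum_y\sum_L\min\{1,L/\delta\}^q\,\frac1n\,\mathbb E\!\!\sum_{Q\text{ of side }L}\!\!\omega(n_Q).\tag{3}$$

The innermost sum is at most $2n$. Also, $\omega$ increases and $\omega(k)/k$ decreases on $[1,\infty)$, so $\omega(k)\le\omega(k_0)(1+k/k_0)$ for $k_0\ge1$. If $k_0=nL^d\ge1$, the innermost sum is therefore at most $2n\omega(k_0)/k_0$. The scales contribute as follows:

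- those with $L\ge\delta$ contribute at most $C\omega(\nu)/\nu$ in total;
- each $L\in[n^{-1/d},\delta)$ contributes at most $C(L/\delta)^{q-d/p}\omega(\nu)/\nu$;
- those with $L<n^{-1/d}$ contribute at most $C\nu^{-q/d}$ in total.

The middle terms form a geometric series unless $q=d/p$, in which case there are $O(\log 2\nu)$ equal terms. This proves the bound. $\square$

### Proof of Theorem 2 and of the Lower Bound in Theorem 1

Put $\rho=4\delta$ and $\kappa=4^{-q}$. Choose $V+1$ disjoint cubes of side $10\rho$ in $[0,1)^d$, called *sites*, with $V\ge1$ and $c\delta^{-d}\le V\le\delta^{-d}$. All atoms below lie within sup-distance $2\rho$ of the center of a site.

**Step 1: fixing the knapsack threshold.** In one site, place two oppositely labeled atoms at distance $2\rho$. Let $P^{(0)}$ be uniform on them. For a law $P^{(1)}$ on the other sites, put
$$P=(1-\kappa)P^{(0)}+\kappa P^{(1)},\qquad\Lambda(h)=1-\mathbb E_{P^{(1)}}g_\rho(m_h).$$
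We claim that
$$R(h;P)\ge\kappa+\kappa\Lambda(h),\tag{4}$$
with equality if both atoms of $P^{(0)}$ have margin at least $\rho$.

Write $\beta=\rho/b$, so that $(\delta/b)^q=\kappa\beta^q$. If $\beta\ge1$, then $g_b\le g_\rho+\beta^q-1$, which gives $\Omega\ge\kappa+\kappa\Lambda$.

If $\beta<1$, then $g_b\le g_\rho$. Either one atom of $P^{(0)}$ has margin zero, or their margins sum to at most $2\rho$. So this component contributes a loss of at least $(1-\kappa)\min\{1/2,1-\beta\}$. Since $\kappa q\le1/4$, that is at least $\kappa q(1-\beta)\ge\kappa(1-\beta^q)$. This proves (4). Taking $b=\rho$ gives the equality case.

It now suffices to bound $\mathbb E[\Lambda(\hat h)-\Lambda(h^\circ)]$ from below, for a comparator $h^\circ$ with margin at least $\rho$ on $P^{(0)}$.

**Step 2: label noise.** Let $P^{(1)}$ be any law on the $V$ site centers and their labels. Then $\Lambda(h)$ is at least the zero-one risk, with equality when $h$ is constant on these sites. A sample from $P$ can be simulated from a sample from $P^{(1)}$. So (T3) gives $\mathfrak E_n\ge c\nu^{-1/2}$. This proves Theorem 2 for $d=1$.

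For $d\ge2$, let $k$ be the least integer with $Vk^{d-1}\ge2n$. Then $k\le C\nu^{1/(d-1)}$. In each of the $V$ sites, place a grid of $k^{d-1}$ points $z$, with spacing $w=\rho/k$, in the central hyperplane orthogonal to $e_d$.

Give each vertical column $z+\mathbb Re_d$ within a site equal mass and an independent uniform sign $\xi_z$. Each column is absent from the sample with probability at least $1/2$. In that case its sign is independent of $\hat h$.

**Step 3: boundary bumps.** Put $\gamma=w^2/(8\rho)$. Column $z$ carries the single atom $(z+\xi_z(\rho-\gamma)e_d,\ \xi_z)$. Oppositely labeled atoms in a site have squared distance at least $4(\rho-\gamma)^2+w^2\ge4\rho^2$. So some comparator has $\Lambda(h^\circ)=0$.

The two possible atoms of one column are only $2(\rho-\gamma)$ apart. Every classifier gives one of them margin at most $\rho-\gamma$, and hence loss at least $\gamma/\rho$. Therefore
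$$\mathbb E\Lambda(\hat h)\ge\frac1{32k^2}\ge c\nu^{-2/(d-1)}.$$

**Step 4: a guarded slab.** Now put $\gamma=w/2$. Column $z$ carries two *guards* $(z\pm(\rho+\gamma)e_d,\pm1)$ and a *probe* $(z,\xi_z)$, with relative weights $1,1,1/q$.

Radii $\rho$ for guards and $\gamma$ for probes give disjoint balls across labels. So some comparator earns a weighted gain $\sum\text{weight}\cdot g_\rho$ of at least $G=2+(\gamma/\rho)^q/q$ in every column.

No classifier earns more than $G$ in a column. If the probe has margin $\gamma+v\rho$ with $v>0$, its additional weighted gain is at most $\min\{v,1\}$. The opposite guard then has margin at most $\rho(1-v)_+$ and loses at least $\min\{v,1\}$.

A classifier that misclassifies the probe earns at most $2$. This happens with probability at least $1/4$, so
$$\mathbb E[\Lambda(\hat h)-\Lambda(h^\circ)]\ge\frac{(2k)^{-q}}{12q}\ge c\nu^{-q/(d-1)}.$$
Steps 2–4 prove Theorem 2.

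**Step 5: proper learning.** For any $d\ge1$, let $k$ be the least integer with $Vk^d\ge2n$. In each of the $V$ sites, place a full grid of $k^d$ points with spacing $w=\rho/k$. Let $P^{(1)}$ be uniform on the atoms $(z,\xi_z)$, with independent uniform signs.

Define $h_\xi$ to equal $\xi_z$ on $B(z,w/3)$ and $-\xi_z$ on its boundary sphere. Extend it in a fixed way that gives margin $\rho$ on $P^{(0)}$, and let $\mathcal H=\{h_\xi\}_\xi$.

Members of $\mathcal H$ have margin exactly $w/3$ at correctly labeled grid points and zero at the others. A proper learner mislabels at least a quarter of the grid in expectation. By (4),
$$\mathfrak P_n\ge\kappa(3k)^{-q}/4\ge c\nu^{-q/d}.$$
Together with $\mathfrak P_n\ge\mathfrak E_n$, this completes Theorem 1. $\square$

### Proof of Corollary 1 and Remark 1

If $q\ge q_d$, then $D_0=D_1=p$. The consistency criterion follows from the two theorems. For $\nu<1$, use that $\mathfrak E_n$ is nonincreasing in $n$ at fixed $\delta$.

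For Remark 1, use Step 3 with $P=P^{(1)}$, $\rho=\delta$ and $\gamma=w^2/(16\delta)$. Opposite atoms are more than $2\delta$ apart, so $R^*=0$. Every classifier gives one of the two possible atoms of each column a margin below $\delta$. Its expected risk is thus at least $1/4$. $\square$

### Proof of Proposition 2

**Step 1: an exchange inequality.** Fix $j\ge1$, a label $y'$, and $T\in\{T_j,T'_j\}$. Put $\tau=t_j$. Let $S$ be any set of active indices with label $y'$, $r_i\le\tau$ and $u_T^{-y'}(x_i)>2\tau$.

Let $\partial S$ consist of the active $k$ with label $-y'$ such that $|x_i-x_k|<r_k+2\tau$ for some $i\in S$. Any such pair satisfies
$$r_k<T,\qquad|x_i-x_k|\le2T_j.\tag{5}$$

Raise the radii in $S$ to $2\tau\le\hat b$, and lower those in $\partial S$ to $(r_k-2\tau)_+$. The result is a packing, because $|x_i-x_k|\ge r_k$ for oppositely labeled active points.

In $\sum_i r_i^q$, each raised radius gains at least $\tau^q$. Each lowered radius loses at most $qr_k^{q-1}\min\{r_k,2\tau\}$. Optimality gives
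$$|S|\le\sum_{k\in\partial S}\phi(r_k/\tau),\qquad\phi(v)=qv^{q-1}\min\{v,2\}.\tag{6}$$

**Step 2: slowly varying weights.** Fix a label $y$. Let $\chi_j(x)$ be
$$\frac{\min\{u^y_{T'_j}(x),\,u^{-y}_{T_j}(x)\}}{t_j}-2,$$
clipped to $[0,1]$. This function is $1/t_j$-Lipschitz. If $x$ is loose at scale $j$, then $\chi_j(x)=1$ for at least one choice of $y$.

Define $W_j(x)=\prod_{l=1}^j(1+\eta\chi_l(x))$. For active $i$, let $J_i$ be the number of $j\ge1$ with $t_j\ge r_i$, and set $W_i^*=W_{J_i}(x_i)$. Then
$$W_i^*-1=\eta\sum_{j=1}^{J_i}\chi_j(x_i)W_{j-1}(x_i).\tag{7}$$

Consider a pair satisfying (5). For $1\le l\le j-1-H$, we have $2T_j/t_l\le\lambda^{j-1-H-l}$. So these $l$ are at most $J_k$, and the differences $|\chi_l(x_i)-\chi_l(x_k)|$ sum to at most $2$. At most $H$ further factors occur in $W_{j-1}$. Hence
$$W_{j-1}(x_i)\le e^{\eta(H+2)}W_k^*\le3W_k^*.\tag{8}$$

**Step 3: summing over scales.** Let $S_j$ contain the active $i$ with label $y'$, $j\le J_i$ and $\chi_j(x_i)>0$. Step 1 applies to its subsets, with $T=T_j$ if $y'=y$ and $T=T'_j$ if $y'=-y$.

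Apply (6) to $\{i\in S_j:W_{j-1}(x_i)>w\}$ and integrate over $w>0$. By (8),
$$\sum_{i\in S_j}W_{j-1}(x_i)\le3\sum_{k:\ y_k=-y',\ 0<r_k<T}W_k^*\,\phi(r_k/t_j).\tag{9}$$

The ratio $\Theta=T/t_j$ is $Kd/\lambda$ or $K\sqrt d/\lambda$, independently of $j$. For fixed $k$, the terms $\phi(r_k/t_j)$ with $r_k/t_j\le1$ sum to at most $2q$. At most $H+1$ scales have $1<r_k/t_j<\Theta$. So the sum over all relevant $j$ is at most
$$\Gamma(\Theta)=2q(H+2)\Theta^{q-1}.$$

Let $M_{y'}$ be the finite sum of $W_i^*$ over active points with label $y'$. By (7) and (9),
$$M_y\le n+3\eta\,\Gamma(Kd/\lambda)\,M_{-y},\qquad M_{-y}\le n+3\eta\,\Gamma(K\sqrt d/\lambda)\,M_y.$$
By (1), the product of the two coefficients is $1/4$. Hence $M_y+M_{-y}\le C(d,q,\lambda)n$.

For each $i$, one choice of $y$ gives $W_i^*\ge(1+\eta)^{\zeta_i/2}\ge e^{\eta\zeta_i/4}$. Summing over both choices finishes the proof. $\square$

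### Proof of Proposition 3

Assume $E\ne\emptyset$, and put $\tau=t_j$, $\sigma=t_{j-1}$ and $F=E+B_\tau$. Since $\tau<\hat b$, the points of $E$ have margin at most $\tau$. In particular, $\hat h$ is not constant.

The signed distance $s(x)=m_{\hat h}(x,1)-m_{\hat h}(x,-1)$ is $1$-Lipschitz, and $|s|\le2\tau$ on $F$. For active $k$,
$$y_ks(x)\ge r_k-|x-x_k|.\tag{10}$$
Thus $|x-x_k|-r_k\ge-2\tau$ on $F$. In both cases we construct many disjoint images of $F$ inside $E+B_\sigma$.

**One side.** We use the radial argument for parallel sets (see Stachó, 1976). Let $u=\min_yu^y_{T_j}$, so that $-2\tau\le u\le4\tau$ on $F$. Assign to $x\in F$ the least index $k$ attaining this minimum. Move $x$ toward $x_k$ by a distance $v\in[0,\sigma/2]$.

The $k$th term of the minimum drops by exactly $v$, and every other term drops by at most $v$. So $u$ drops by $v$ and the least minimizer remains $k$. The map is therefore injective.

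Since $|x-x_k|\ge d\sigma$, its Jacobian $(1-v/|x-x_k|)^{d-1}$ is at least $1/2$. The images for $v\in7\tau\mathbb Z\cap[0,\sigma/2]$ are disjoint, because their ranges of $u$ are disjoint. There are at least $\sigma/(14\tau)$ of them, which gives the constant $28$.

**Two sides.** We first control directions, as is done for transport rays by Caffarelli et al. (2002). Put $T=T_j'/2=1000\sqrt d\,\sigma$ and $\varepsilon=\sqrt{32\tau/T}<1/10$.

For $x\in F$, let $\mathbf n_+$ be the unit vector toward the center of a positive pinning ball. Let $\mathbf n_-$ be the unit vector away from the center of a negative one. By (10),
$$s(x+T\mathbf n_+)\ge T-4\tau,\qquad s(x-T\mathbf n_-)\le-T+4\tau.\tag{11}$$

Take $x'\in F$ with vectors $\mathbf n'_\pm$, and write $\Delta=x-x'$. Since $s$ is $1$-Lipschitz, both $|\Delta+T(\mathbf n_++\mathbf n'_-)|$ and $|-\Delta+T(\mathbf n'_++\mathbf n_-)|$ are at least $2T-8\tau$. Taking $x'=x$ gives $|\mathbf n_+-\mathbf n_-|\le\varepsilon$. In general, squaring and adding gives
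$$T^2\big(|\mathbf n_+-\mathbf n'_-|^2+|\mathbf n'_+-\mathbf n_-|^2\big)\le2(|\Delta|+T\varepsilon)^2.$$
So $\mathbf n=(\mathbf n_++\mathbf n_-)/2$ satisfies $|\mathbf n(x)-\mathbf n(x')|\le|\Delta|/T+\varepsilon$.

On a maximal $T\varepsilon$-separated subset of $F$, the field $\mathbf n$ is $2/T$-Lipschitz. Extend it by (T4). On $F$, the extension is within $5\varepsilon$ of both $\mathbf n_\pm$. Compose it with the $2$-Lipschitz map $z\mapsto z/\max\{|z|,1/2\}$. This gives a $4/T$-Lipschitz field $\mathbf N$ with $|\mathbf N|=1$ and $|\mathbf N-\mathbf n_\pm|\le10\varepsilon$ on $F$.

For $0\le v\le\sigma/2\le T/2000$,
$$|T\mathbf n_\pm-v\mathbf N|^2\le(T-v)^2+3200\tau v\le(T-v+\tau)^2.$$
Let $\Phi_v(x)=x+v\mathbf N(x)$. Combining this bound with (11) and $|s|\le2\tau$ gives $|s(\Phi_v(x))-v|\le5\tau$ for $x\in F$ and $|v|\le\sigma/2$. So the sets $\Phi_v(F)$ with $v\in11\tau\mathbb Z$ and $|v|\le\sigma/2$ are disjoint.

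Each $\Phi_v$ is bi-Lipschitz. Almost everywhere its Jacobian is positive, and
$$\det(I+v\nabla\mathbf N)\det(I-v\nabla\mathbf N)=\det\big(I-v^2(\nabla\mathbf N)^2\big)\ge(1-4\sigma^2/T^2)^d\ge\tfrac14.$$
The two determinants therefore sum to at least $1$. By the area formula, $\operatorname{vol}\Phi_v(F)+\operatorname{vol}\Phi_{-v}(F)\ge\operatorname{vol}F$, and $\Phi_0(F)=F$. There are at least $\sigma/(22\tau)$ admissible $v\ge0$, which gives the constant $22$. $\square$

### Proof of Theorem 3

**Step 1: reduction to Whitney cubes.** A constant classifier shows that $R^*\le1/2$, so values $b<\delta$ can be ignored. Replacing $b>n\delta$ by $n\delta$ increases $\Omega$ by at most $1/n$. Hence
$$\mathbb ER(\hat h;P)-R^*(P)\le\frac1n+\mathbb E\,(P_n-P)g_{\hat b}(m_{\hat h}).\tag{12}$$

Since $\delta^{-d}\le n$, there are at most $2n^{d+1}$ dyadic cubes of side at least $\delta/n$. With probability at least $1-1/n$, all these cubes, both labels $y$, and all $f\in\mathcal G_Q$ satisfy
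$$n(P_n-P)\big(f\,\mathbf 1_{Q\times\{y\}}\big)\le C\,n_Q^{1-1/p}\log n.\tag{13}$$

For $n_Q=0$, the left side is nonpositive. For $n_Q=k\ge1$, condition on $k$. Symmetrization and McDiarmid's inequality bound the deviation from the conditional mean by $C\omega(k)+C\sqrt{k\log n}$. Bernstein's inequality gives $k-nP(Q\times\{y\})\le C\sqrt k\log n$. A union bound proves (13).

Apply (2) to $(\hat h,\hat b)$. Cubes of side below $\delta/n$ contribute at most $C/n$. For any $D\ge p$, on the event (13),
$$(P_n-P)g_{\hat b}(m_{\hat h})\le\frac Cn+\frac{C\log n}n\sum_y\sum_{L\ge\delta/n}\min\{1,L/\ell\}^q\,Z_L,\tag{14}$$
where $Z_L=\sum n_Q^{1-1/D}$ runs over the Whitney cubes of side $L$ for label $y$.

Hölder's inequality gives $Z_L\le n^{1-1/D}L^{-d/D}$. We will show that when $aL\le\ell$,
$$Z_L\le C\,n^{1-1/D}L^{-d/D}(L/\ell)^{(1-\theta)/D}.\tag{15}$$
Since $qD\ge d-1+\theta$ and $\ell\ge\delta$, these bounds give $\min\{1,L/\ell\}^qZ_L/n\le C\nu^{-1/D}$ at every scale. There are $O(\log n)$ scales, so (12) and (14) prove the theorem.

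**Step 2: patterns of scales.** Let $J\ge0$ be the largest integer with $t_J\ge aL$. Then $\lambda^J\le aL/(\lambda\ell)$. Every point counted in $Z_L$ is active and has $r_i\le t_J$.

Assign to each such point a pattern $\pi\in\{\text{one side},\text{two sides},\text{loose}\}^J$ recording its status at scales $1,\dots,J$, with ties broken arbitrarily. Let $E_\pi$ be the points with pattern $\pi$, and let $|\pi|$ be the number of loose entries.

Apply Proposition 3 at pinned scales and monotonicity of volume at loose scales. Since $t_0\le1$,
$$\operatorname{vol}(E_\pi+B_{t_J})\le3^d(28\lambda)^{J-|\pi|}.$$
A cube of side $L$ that meets $E_\pi$ lies inside this neighborhood. So $E_\pi$ meets at most $3^dL^{-d}(28\lambda)^{J-|\pi|}$ dyadic cubes of side $L$. Proposition 2 gives
$$\sum_\pi\#E_\pi\,e^{\eta|\pi|/4}\le Cn,\tag{16}$$
with points counted with multiplicity.

**Step 3: a gain in every dimension.** Take $\lambda=10^{-4}$. The patterns with $|\pi|\le J/2$ together meet at most
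$$3^dL^{-d}\,3^J(28\lambda)^{J/2}\le3^dL^{-d}2^{-J}$$
cubes. By (16), the remaining patterns contain at most $Cne^{-\eta J/8}$ points. Apply Hölder's inequality to the two groups separately. Using $D\ge2$ and $\eta\le1$,
$$Z_L\le Cn^{1-1/D}L^{-d/D}e^{-\eta J/(8D)}.$$
This is (15) with $\theta=1-\eta/(8\log(1/\lambda))<1$.

**Step 4: large dimension.** Split each $n_Q$ by pattern and use subadditivity of $k\mapsto k^{1-1/D}$. Apply Hölder's inequality over the occupied pairs $(Q,\pi)$, with weights $e^{\eta|\pi|/4}$. By Step 2,
$$Z_L\le Cn^{1-1/D}\Big[L^{-d}\sum_\pi(28\lambda)^{J-|\pi|}e^{-\eta(D-1)|\pi|/4}\Big]^{1/D}.$$
The sum over patterns equals $(56\lambda+e^{-\eta(D-1)/4})^J$. If
$$\eta(D-1)/4\ge\log(1/\lambda),\tag{17}$$
this is at most $(57\lambda)^J$. Then (15) holds with $\theta=\log57/\log(1/\lambda)$, provided $\lambda<1/57$.

For large $d$, take $\lambda=d^{-1/5}$. Then $H$ is bounded, and $q-1\le1+2/(d-1)$. By (1), $\eta\ge c_1d^{-19/20}$ for an absolute $c_1>0$. Since $D\ge(d-1)/2$, condition (17) holds above an absolute dimension threshold. This gives $\theta=5\log57/\log d$.

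For $q=1$ and large $d$, take $\lambda=e^{-d/200}$. Then $H=1$, $\eta=1/36$ and $D\ge d-1$. So (17) holds, and $\theta=200\log57/d$.

In the finitely many remaining dimensions, use Step 3 and enlarge $C_0$. $\square$
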